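# Querying Incomplete Data over Extended ER Schemata with Few Interacting Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an extended Entity-Relationship (EER) schema, maximum-cardinality-one constraints (keys) may interact with is-a among relationships. Query answering over incomplete data is known to be cheap when this interaction is forbidden, and EXPTIME-hard when it is unrestricted. We ask how many interacting keys a schema can afford. For every bound on their number, we determine the combined and data complexity of finding the certain answers to conjunctive queries, over models that may be infinite. With binary relationships, one, two and three interacting keys give NP-, PSPACE- and EXPTIME-completeness, and with one key the data complexity is only logarithmic space. With higher arities the problem is PSPACE-complete already for one key. If is-a may also permute components, it is EXPTIME-complete for two. The upper bounds allow any number of keys that do not interact.

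*KEYWORDS:* Extended ER model, Key dependencies, Incomplete data, Computational complexity

## 1 Introduction

A conceptual schema can serve as a theory that fills the gaps in an incomplete database. The answers of interest are then the *certain* ones, which hold in every completion of the data that obeys the schema.

Calì and Martinenghi (2010) studied this problem for EER schemata with relationships of any arity, mandatory and functional participation, and is-a among entities and among relationships. An is-a between relationships may permute their components. They encoded such schemata by key and inclusion dependencies, called *conceptual dependencies* (CDs), and pointed to the source of the difficulty. A key inherited along an is-a can force an invented tuple to coincide with a stored one, and information then travels from one constant to another.

Other work has dealt with two extremes. If the interaction is excluded, queries can be rewritten into first-order logic (Poggi et al. 2008; Calì et al. 2012). If it is allowed freely, reasoning is EXPTIME-hard, and P-hard in the size of the data, already for binary relationships (Artale et al. 2009). A designer whose diagram contains a single specialized functional relationship learns little from either result. We therefore consider the following problem.

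- We have an EER schema in which at most k keys interact with is-a (Definition 1). Nothing else is bounded.
- We have an incomplete database and a conjunctive query.
- We ask how the cost of finding the certain answers depends on k, and whether arities and permutations matter.

Table 1 gives the answer.

| Interacting keys | Binary relationships | Any arity, no permutations | Any arity, permutations |
|---|---|---|---|
| none | NP / AC⁰ | NP / AC⁰ | NP / AC⁰ |
| at most 1 | NP / L | PSPACE / NL | PSPACE / P |
| at most 2 | PSPACE / P | PSPACE / P | EXPTIME / P |
| at most k, for k ≥ 3, or unbounded | EXPTIME / P | EXPTIME / P | EXPTIME / P |

*Table 1. Combined / data complexity. Every entry other than AC⁰ is a completeness result.*

Our contribution has three parts.

(a) We identify classes between the two extremes. Under binary relationships, the first interacting key does not raise the combined complexity, and queries are answered in logarithmic space in the data. Two keys stay within PSPACE if relationships are binary or no permutations occur.

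(b) We show that these thresholds are exact. The lower bounds in the first column need no permutations, and the others need arity at most three. Thus permutations have a price: with ternary relationships they turn NL into P for one key, and PSPACE into EXPTIME for two.

(c) We give a universal model assembled from pieces that we call *tiles*. It yields all the upper bounds, with no assumption on the shape of the data.

The AC⁰ entries were known. So were the binary entries of the first row, and those of the last row for an unbounded number of keys. To our knowledge, the two middle rows and the sufficiency of three keys are new.

Section 2 gives preliminaries, and Section 3 presents the conceptual model. Section 4 introduces tiles. Section 5 proves the upper bounds, and Section 6 the lower bounds and some extensions. Section 7 discusses related work.

## 2 Preliminaries and notation

**Databases.** A database is a set of facts. Its *elements* are constants and fresh values (nulls), and distinct constants denote distinct objects. A homomorphism preserves facts and fixes constants. A *model* of a set Σ of dependencies is a possibly infinite database that satisfies Σ. A model *of D* also contains D.

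**Querying incomplete data.** The initial database D is finite and contains only constants. After substituting a candidate answer, we may assume that the conjunctive query q is Boolean. We count its constants among the elements of D, and write |q| for its number of atoms. The query is *certain* if it holds in every model of D; in particular, it is certain if there is no such model.

In *combined complexity* the input is Σ, D and q. In *data complexity* it is D alone, and hardness means hardness for some fixed Σ and q under first-order reductions.

**Results used.** Besides textbook facts (Immerman 1999), we use the following.

1. Given a nondeterministic automaton whose letters are permutations of {1,…,n}, and a permutation π, deciding whether some accepted word has product π is in NP (Lohrey et al. 2022, Theorem 1.6).
2. A fixed monadic second-order formula can be evaluated in logarithmic space on structures of bounded treewidth (Elberfeld et al. 2010).
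3. Deciding whether given deterministic automata over {0,1} accept a common word is PSPACE-complete (Kozen 1977).
4. Alternating polynomial space equals EXPTIME (Chandra et al. 1981).

## 3 The Conceptual Model

We use the relational form of EER schemata given by Calì and Martinenghi (2010, Proposition 1), postponing attributes to Section 6.3. *Entities* are unary predicates, and *relationships* are predicates of arity at least two. A *position* is a pair (r,i), where r is a relationship and 1 ≤ i ≤ arity(r). We write Ent and Pos for the sets of entities and positions, and W for the maximum arity.

A set Σ of CDs consists of the following.

1. *Typing.* For each position m = (r,i), one inclusion r[i] ⊆ e[1]. We write ent(m) for e.
2. *Mandatory participation.* For some positions m = (r,i), called mandatory, the converse inclusion ent(m)[1] ⊆ r[i].
3. *Is-a among entities.* Inclusions e[1] ⊆ e′[1].
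4. *Is-a among relationships.* Inclusions r[1,…,n] ⊆ r′[π(1),…,π(n)], where both relationships have arity n and π is a permutation. We call r a sub-relationship of r′.
5. *Keys.* Dependencies key(r) = {i}, which forbid two distinct r-facts to agree on component i. We call (r,i) a *key position* and say that r is *keyed*.

We say that Σ is *binary* if W = 2, and *permutation-free* if every π in (4) is the identity.

The *label* of an element is the set of entities to which it belongs. An element *holds* (r,i) if it is the i-th component of an r-fact. A set X of entities, or an element with label X, *demands* m if m is mandatory and ent(m) ∈ X.

**Definition 1 (Interacting key).** A keyed relationship is *isolated* if it has no sub-relationship and no chain of is-a leads from it to another keyed relationship. A key is *interacting* if its relationship is not isolated. We write κ for the number of interacting keys.

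Thus κ = 0 exactly when no keyed relationship has a sub-relationship.

*Example 1.* In the running example of Calì and Martinenghi, `manages` is a sub-relationship of `works_in`, and both are keyed on the first component. Hence κ = 2. The key on `manages` follows from the other one, and deleting it gives an equivalent binary schema with κ = 1.

Keys that do not interact need only be checked on the data.

**Lemma 1.** *Let Σ′ be Σ without its non-interacting keys, and let D satisfy those keys. For every model M of D and Σ′, there is a model of D and Σ that maps homomorphically into M. Hence Σ and Σ′ give the same certain answers on D.*

*Proof.* Let M⁻ be M without the facts of isolated relationships. Then M⁻ ∪ D satisfies Σ, except for mandatory participation in those relationships. We repair the violations in ω rounds.

Suppose that x, a copy of the element a of M, demands (r,i) and does not hold it, with r isolated. Choose r(t) ∈ M with tᵢ = a. Put yᵢ = x. For each j ≠ i, take a fresh copy of M⁻ and let yⱼ be the copy of tⱼ in it. Add r(y) and its consequences under is-a among relationships.

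The fact r(y) agrees with no other r-fact on any component, and its consequences belong to relationships without keys. Every copy has the label of its original, so typing holds. The limit is a model of Σ, and sending copies to originals is a homomorphism into M. ∎

The check on D is first-order. In Sections 4 and 5 we therefore assume that Σ has κ keys in all.

## 4 Query Answering with Tiles

### 4.1 Construction of tiles

A *rearrangement* of a tuple t is t itself if Σ is permutation-free, and any permutation of t otherwise. A *block* is a nonempty set of relationship facts whose tuples are rearrangements of one another. A single element with no facts also counts as a *trivial* block. A block is *legal* if it satisfies the keys and the is-a among relationships.

The *position set* pos_B(x) consists of the positions that x holds in the block B. A set of positions is *idle* if it contains no key position. We call x an *owner* of B if pos_B(x) is not idle.

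**Definition 2 (Tile).** A *tiling* of a model M is an indexed family of legal blocks, including the trivial ones, such that

- their union is the set of relationship facts of M, and
- no element holds the same key position in two members.

A *tile* is a member of a tiling of some model, together with the labels of its elements in that model.

Every model is tiled by its maximal blocks and its trivial blocks.

A *seed* is a finite block with labels, whose elements are either all constants or all nulls. A *placement* of a seed is a homomorphism onto the elements of a tile, the tile being trivial if the seed is.

A *sink* is an element z that belongs to all entities and satisfies r(z,…,z) for all r. A sink is a model by itself, so a seed made of nulls always has a placement.

**Lemma 2.** *A seed I that has a placement has a least one, I → I\*, through which every placement of I factors.*

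*Proof.* Up to isomorphism there are finitely many placements, so it suffices to combine two. Let h and h′ place I in tiles of the tiled models M and M′. The direct product M × M′ is a model.

For each pair (B,B′) of members of the two tilings, split B × B′ into maximal blocks. These blocks are legal and cover the relationship facts of the product. If (x,x′) holds a key position in one of them, then B and B′ are determined, and by their legality so is the fact concerned. The blocks therefore give a tiling.

The map (h,h′) places I in this tiling, after renaming (c,c) to c for constants. Both h and h′ factor through it by the projections. ∎

For a set X of entities and a position m = (r,i), consider the seed r(y₁,…,yₙ) on distinct nulls, with label X on yᵢ. We write T(X,m) for its least tile, and call the image of yᵢ the *root*. Put T(m) = T(∅,m), and let p_m be the position set of its root. Lemma 2 gives the following property.

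> (∗) If, in a tiled model, x has a label containing X and holds m in the member B, then T(X,m) maps into B, preserving labels and sending the root to x.

Next we characterize tiles without reference to models.

**Definition 3 (Completion, support).** A *completion* of a pair (X,p), where X ⊆ Ent and p ⊆ Pos, is a list p₁,…,p_ℓ of sets of positions such that

- (C1) no key position belongs to two of p, p₁,…,p_ℓ;
- (C2) X is closed under is-a and contains ent(m) for every m in p ∪ p₁ ∪ … ∪ p_ℓ;
- (C3) every position demanded by X lies in this union.

A *support* of p consists of a legal block B, an element x with pos_B(x) = p, and, for every owner y ≠ x, a label Y and a completion of (Y, pos_B(y)). A family G of sets of positions is *self-supporting* if each member has a support whose completions use only members of G.

By dropping unneeded sets we may always take ℓ ≤ |Pos|. A support asks nothing of the elements that are not owners, and this is why the number of keys will matter.

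**Lemma 3.** *A legal block with labels is a tile if and only if, for some self-supporting G, the label and position set of each element have a completion in G. For all tiles one may take G to be the family G₀ of position sets occurring in tiles.*

*Proof.* Let y be an element of a member B of a tiling. For each position that y demands and does not hold in B, choose a member in which y holds it. The position sets of y in the distinct chosen members form a completion. So G₀ is self-supporting, and the condition is necessary.

Conversely, start from the given block. For each element x and each set in its completion, attach a fresh copy of the supporting block, identifying its distinguished element with x. Give each other owner in that copy its label, and treat its completion in the same way, recursively. Turn each remaining new element into a sink, with one new block for each arity.

An element made into a sink held no key position before. For all other elements (C1) applies. So the keys hold, and the blocks used form a tiling. The remaining dependencies follow from legality, (C2) and (C3). ∎

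### 4.2 Query answering and tiles

Split D into its maximal blocks, and add a trivial block for each constant. Let Λ initially give each constant its label in D. For a block B, write B[Λ] for B labelled by Λ.

Repeatedly enlarge Λ by the labels found in the tiles B[Λ]\*, until nothing changes. Let D\* be the union of the final tiles. The construction *fails* if some B[Λ] has no placement, or if a constant holds the same key position in two of the final tiles.

To *attach* m at an element x, whose label X demands m, is to add a fresh copy of T(X,m) with its root identified with x. If the construction does not fail, we build a database U from D\*. We visit the elements in order of creation. While the visited element demands a position that it does not hold, we attach that position.

**Theorem 1.** *If the construction fails, D has no model. Otherwise U is a model of D that maps homomorphically into every model of D, and so q is certain if and only if it holds in U.*

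*Proof.* Let M be a model of D, tiled by its maximal blocks. By induction, each B[Λ]\* is contained, with its labels, in the member of M that contains B. Distinct maximal blocks of D lie in distinct members. So failure is impossible if M exists. By (∗), the inclusion of D\* in M extends along every attachment.

It remains to show that U is a model. We maintain two invariants: each tile used carries exactly the current labels of its elements, and no element holds a key position in two tiles. Both are true for D\*. Suppose that we attach m at x, whose label is X.

The element x lies in an earlier tile, so X is the label of an element in some model. That element holds m. By (∗), the root of T(X,m) has label exactly X.

Suppose that this root holds a key position which x already holds in a tile T. Realize T as a member of a tiling of some model. There x holds m in some member B. By (∗), x holds that key position in B, and hence B = T. Then x already held m, contrary to the construction.

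The invariants and legality give the keys. Typing and is-a hold in each tile, and all demands are eventually met. ∎

Call a set X of entities *unavoidable* if every model of D has an element whose label contains X. A *step* leads from X to the label of a non-root element of T(X,m), for some m demanded by X. By (∗), steps preserve unavoidability. Every label in U is reached by steps from some Λ(c).

An *expansion* is obtained from D\* by adding at most |q| nulls with unavoidable labels and then making at most |q| attachments.

**Lemma 4.** *Suppose that the construction does not fail. If q holds in an expansion, then q is certain. If q is certain, then it holds in an expansion whose added nulls have labels occurring in U.*

*Proof.* By (∗), an expansion maps into every model of D. For the second claim, take a match of q in U. For each relationship atom choose a tile containing its image, and let S be the set of chosen tiles outside D\*.

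Consider the nulls that are roots of tiles in S or are matched by entity atoms, but were not created by a tile in S. There are at most |q| of them. Add them to D\* with their labels, and attach the tiles of S in order of creation. ∎

## 5 Answering Queries under Few Keys

### 5.1 Polynomial space and exponential time

The *local problem* takes as input Σ, a seed I and an assertion α. The assertion is an entity fact or an equality on elements of I, a relationship fact on a rearrangement of its tuple, or "false". The question is whether α holds under every placement of I. By Lemma 2, the answers determine whether I\* exists and what it contains.

**Lemma 5.** *The local problem is in EXPTIME. It is in PSPACE if κ ≤ 1, and also if κ = 2 and Σ is binary or permutation-free.*

*Proof.* Blocks may be exponentially large, so we first give them short descriptions. In a legal block, choose one fact for each element and each position that it holds. The is-a closure of these at most W·|Pos| facts is a legal block with the same position sets. Membership in such a closure is a reachability question on facts, decidable in polynomial space. Legality and position sets can therefore be determined in polynomial space as well.

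Consequently supports can be given short descriptions. By Lemma 3, so can a tile in which α fails, provided that we keep the images of the facts of I among the chosen facts.

For the EXPTIME bound, start with all subsets of Pos and repeatedly delete those that have no support using only the remaining sets. This yields the greatest self-supporting family. Then search for a placement violating α, using Lemma 3.

For the PSPACE bound we make two observations.

*Few idle sets are needed.* If p ∈ G₀ is idle and m ∈ p, then m ∈ p_m ⊆ p by (∗). In any completion we may thus replace p by the sets p_m with m ∈ p. These are idle, belong to G₀, and have union p. So at most |Pos| idle sets suffice for all completions.

*A support of a non-idle set uses at most one non-idle set.* If κ ≤ 1, an owner holds the only key position, so by (C1) its completion consists of idle sets. In the two other cases a block has at most two owners: it has at most two elements, or it has a single tuple and there are two keys. The distinguished element is one owner. The other owner, if any, holds a key position, which leaves at most one key position for its completion.

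To refute α, guess a family H of at most |Pos| idle sets, a placement violating α with completions for its elements, and a support for each member of H. All idle sets used must belong to H.

For each non-idle set p⁰ used so far, guess one after another the supports of p⁰, p¹, …, where the support of pʲ uses only H and at most one non-idle set pʲ⁺¹. Stop successfully when no further set is used, or after more than 2^|Pos| supports, when some set must have repeated.

If all these checks succeed, the sets encountered contain a self-supporting family as required by Lemma 3. By the two observations, suitable guesses exist whenever α can fail. The procedure uses polynomial space, and Savitch's theorem concludes the proof. ∎

**Theorem 2.** *Query answering is in EXPTIME, and in PSPACE in the cases listed in Lemma 5. Its data complexity is in P. For fixed Σ and q, and provided that all seeds B[Λ] have placements, certainty is a first-order property of D and Λ.*

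*Proof.* The labelling Λ grows only polynomially many times. We can compute it and test for failure in polynomial space, with calls of polynomial size to the local problem. With the same resources we can guess labels by successive steps, storing only the current one, and then guess an expansion and a match. Tiles are stored as their seeds, and atoms are checked by the local problem. Lemmas 4 and 5 give the combined bounds.

For fixed Σ, least tiles and steps are given by finite tables, so Λ is computable in polynomial time. Given Λ, both D\* and the test on key positions are first-order definable. The labels reachable by steps depend only on which labels occur in Λ. Finally, an expansion is specified by at most |q| constants and a bounded amount of further information. ∎

### 5.2 At most one key

In this subsection either κ = 0, or κ = 1 and Σ is binary or permutation-free. After renumbering components, the key, if present, is key(s) = {1}.

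We compute least tiles by rules. Along with the given seed, we process one *dummy seed* r(y₁,…,yₙ) on distinct nulls for each relationship r. This borrows the dummy database of Calì and Martinenghi.

For m = (r,i), let p̂_m be the current position set of yᵢ in the dummy seed of r. Call m *bound* if yᵢ is currently an owner, and *free* otherwise. Call m *symmetric* if the dummy seed has two owners; this requires binary relationships and permutations.

The following rules are applied to all the seeds until nothing changes.

(a) Apply typing and both kinds of is-a.

(b) If x demands m, add to its label ent(m′) for every m′ ∈ p̂_m.

(c) If x demands a bound position (r,i), and its seed contains s(t) with t₁ = x, add r(t′). Here t′ = t if i = 1. Otherwise Σ is binary, i = 2, and t′ is t reversed.

(d) If the label X of x demands a symmetric position, let P(X) be the closure under (a)–(c) of the seed {s(u,v), s(v,u)} with label X on u. Add to x the label of u in P(X).

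**Lemma 6.** *The rules turn every seed into its least tile. If Σ is binary, they take polynomial time.*

*Proof.* We first show by induction that every placement h of an original seed remains a homomorphism as the seed grows. Rule (a) is clear.

If x demands m, then h(x) holds m in some member B of the tiling. This places the corresponding dummy seed in B, which justifies (b). If m is bound, then h(x) owns B. Under the premise of (c), B is therefore the tile in which our seed is placed, and its s-fact starting with h(x) is s(h(t)). This justifies (c). If m is symmetric, then B contains s(h(x),w) and s(w,h(x)) for some w. The argument for (a)–(c) then maps P(X) into B, which justifies (d).

We now show that each final seed is a tile. It is legal, since it has at most one s-fact, or two of the form s(x,y) and s(y,x) with x ≠ y. Let G consist of

1. the sets p̂_m for free m;
2. the unions of the sets p̂_m over nonempty collections of bound, non-symmetric positions;
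3. the position sets of u in the seeds P(X), if symmetric positions exist.

In a seed closed under (a)–(c), an owner is completed by the sets p̂_m for the free positions m that it demands. Indeed, (C2) follows from (a) and (b), and rule (c) supplies the bound positions.

Hence the dummy seeds support the sets of kind 1, and the seeds P(X) support those of kind 3. For kind 2, identify the relevant dummy blocks along their unique s-facts. Their union is legal and has no second owner. So G is self-supporting.

A non-owner with label X uses the sets of kind 1 for its free demands. If it demands bound positions, it uses one more set. When none of them is symmetric, this is their set of kind 2, and (C2) follows from (b). Otherwise it is the position set of u in P(X), where (C3) follows from (c), and (C2) from (a) and (d).

By Lemma 3 the final seed is a tile, and by the first part it is the least one. For binary Σ, only polynomially many facts can be added. ∎

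In particular, all seeds have placements, no elements are identified, and p̂_m = p_m at the end. From now on, "bound", "free" and "symmetric" refer to this final state, which depends only on Σ.

**Theorem 3.** *If κ = 0, query answering is in NP, and in AC⁰ in data complexity.*

*Proof.* Only (a) and (b) apply, and the construction of D\* cannot fail. The final label of an element depends only on its initial label and positions. It is found by reachability in a graph on Ent ∪ Pos. So Λ is computable in polynomial time, and is first-order definable for fixed Σ. Theorem 2 gives the AC⁰ bound.

The non-root labels of T(X,m) do not depend on X. Each label of U is therefore reached in at most |Pos| steps, and we can guess an expansion and a match.

The relationship facts of a tile are the is-a consequences of its seed. To verify that r′(t′) follows from r(t), guess a permutation taking t to t′, and check that it is the product along some is-a chain from r to r′. This check is in NP by the result of Lohrey et al. ∎

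**Theorem 4.** *Let κ = 1. The data complexity is in NL if Σ is permutation-free, and in L if Σ is binary.*

*Proof.* By Theorem 2 and the closure of both classes under first-order operations, it suffices to compute Λ. By Lemma 6, Λ is obtained by closing the blocks of D under the rules, with labels shared among blocks.

Without permutations, (d) never applies. Rule (c) only adds facts on a tuple that already carries an s-fact. So the s-facts are those in the is-a closure of D, which is first-order definable. With these as side conditions, each rule has a single premise. Membership in Λ is thus reachability in a first-order definable graph.

For binary Σ, first check that the is-a closure of D satisfies the key; otherwise there is no model. Call a block *active* if its is-a closure contains an s-fact. Rule (c) never applies in an inactive block. Such a block contributes only first-order definable typing facts, which we add before discarding it.

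The active blocks are the edges of the undirected version of a graph of out-degree at most one, so they form a structure of treewidth at most two. On this structure Λ is the least fixed point of finitely many monadic rules, and is therefore definable in monadic second-order logic. The result of Elberfeld et al. applies. ∎

**Theorem 5.** *If κ = 1 and Σ is binary, query answering is in NP.*

*Proof.* By Lemma 6, we can compute D\*, failure, single steps and attachments in polynomial time. By Lemma 4, it remains to give short certificates of unavoidability for the labels of U. These labels may occur only at exponential depth.

For bound m, let Y_m be the label of the non-root element of T(m), and put

F(X) = ⋃ { Y_m : m is bound and demanded by X }.

If an element carries X and demands a bound position, then its unique s-successor carries F(X), by (∗). So if X is unavoidable and Fʲ(X) is nonempty, then Fʲ(X) is unavoidable. Since F preserves unions, we can compute Fʲ(X) in polynomial time for j in binary, by squaring a Boolean matrix.

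Now consider a step from X to Y through m, along a path of U. The set X is a label in a model, so it is closed under the rules.

*If m is free, then Y depends only on m.* Enlarge the root label of T(m) to X. Since the root is not an owner, the result is closed under the rules, and so it is T(X,m).

*If m is bound and neither X nor Y demands a symmetric position, then Y = F(X).* Take the tiles T(m′) for all bound m′ demanded by X, identify them along their s-facts, and enlarge the root label to X. By (∗) and the key, the result is contained in T(X,m). Its non-root element has label F(X) ⊆ Y and is not an owner. The result is closed under (a)–(c), and (d) does not apply. Hence it equals T(X,m).

*If m is bound and X demands a symmetric position, then the next step, if any, is free.* By (∗) and the key, the new element owns the attached tile. It cannot own a second tile of U.

Take a path of U from a constant to the desired label. By the first claim, we can cut out the part between two uses of the same free position, until at most |Pos| free steps remain. By the other two claims, in each run of bound steps all but the last two apply F. We replace these by one jump Fʲ, where we may take j < 2^|Ent|. The result of a jump is nonempty, since the nulls of U are typed. This gives a certificate of polynomial size. ∎

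## 6 Considerations on Complexity

### 6.1 Lower bounds

In the following schemata, each keyed relationship has one key and is typed by an otherwise unconstrained entity Top. We describe the schemata by *commands*

A(x) → ∃ȳ φ.

Here φ is a conjunction of atoms of keyed relationships on permutations of one tuple of distinct variables, which includes x. It may also contain at most one entity atom for each variable other than x.

A command is expressed by CDs as follows. Introduce a new relationship on that tuple. Type it by A at x, and elsewhere by the stated entities or by Top. Make the position of x mandatory, and add one is-a for each relationship atom of φ. No key is added, and no permutation is needed if these atoms all have the same tuple.

Every model of these CDs satisfies the command. Conversely, a database satisfying the commands and keys becomes a model once we fill Top and the new relationships. We may therefore reason with the commands directly, and we omit their quantifiers.

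We use two ways of giving an element x two *ports* y₀ and y₁.

- In the *ternary setting*, key(s) = {1}, and the ports are given by s(x,y₀,y₁).
- In the *binary setting*, key(f) = {1} and key(g) = {2}, and the ports are given by f(x,y₀) and g(y₁,x).

The phrase "A pushes B through port d" denotes the command saying that every x in A has a port y_d, and that y_d is in B. Such commands need no permutations.

**Theorem 6.** *The data complexity is*

1. *L-hard for binary permutation-free schemata with one key;*
2. *NL-hard for ternary permutation-free schemata with one key;*
3. *P-hard for binary permutation-free schemata with two keys, and for ternary schemata with one key.*

*Proof.* For (1), use only f, and let A push A through port 0. For (2), use the ternary setting, and let A push A through both ports. Store a graph of out-degree one or two in the ports, repeating edges or adding loops where necessary. Put the source in A and the target in an entity Goal. The query ∃x (A(x) ∧ Goal(x)) is certain exactly when the target is reachable.

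For (3), we reduce from derivability in a propositional Horn program with facts and rules γ₁,…,γ_N, each rule having two premises. In both settings, V pushes L through port 0 and V′ through port 1, and V′ pushes R through port 0 and V through port 1. The remaining commands are as follows.

- Ternary: L(x) → s(x,y,y′) ∧ s(y,x,y′), and R pushes V through port 1.
- Binary: L(x) → f(x,y) ∧ g(x,y), R pushes C through port 1, and C pushes V through port 1.

The constants are z, a pair lⱼ, rⱼ for each rule, and vⱼ, v′ⱼ for each variable v and each j ≤ N. Put v_{N+1} = z. The database gives the following ports, and none to rⱼ.

| Constant | Port 0 | Port 1 |
|---|---|---|
| vⱼ | lⱼ if v is the first premise of γⱼ, otherwise z | v′ⱼ |
| v′ⱼ | rⱼ if v is the second premise of γⱼ, otherwise z | vⱼ₊₁ |
| lⱼ | rⱼ | w₁, where w is the head of γⱼ |
| z | z | z |

It also contains V(v₁) for each fact v, and Goal(v₁) for the goal variable v. The query is ∃x (V(x) ∧ Goal(x)).

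From V(v₁) we obtain L(lⱼ) or R(rⱼ) for every occurrence of v as a premise. From L(lⱼ), the keys force s(rⱼ,lⱼ,w₁) in the ternary setting and g(lⱼ,rⱼ) in the binary one. Then R(rⱼ) gives V(w₁). So the query is certain if the goal is derivable.

For the converse, take D with exactly the facts just described for the derivable variables. Put z in every entity except Goal. Whenever lⱼ is not in L, let the ports of rⱼ be z. All keys and commands hold, and V(v₁) holds only for derivable v. ∎

*Example 2.* Take the binary setting with the single command L(x) → f(x,y) ∧ g(x,y), and let D = {L(a), f(a,b), g(c,b)}. This database satisfies the keys and the is-a among relationships. It has no model, since g(a,b) is forced.

So chasing only the is-a among relationships, as in the proof of Lemma 1 of Calì and Martinenghi, does not detect every failure. The polynomial bound stated in that lemma does hold, by Theorem 1 and the proof of Theorem 2.

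**Theorem 7.** *Query answering is PSPACE-hard for permutation-free schemata that are ternary with one key, or binary with two keys.*

*Proof.* Given deterministic automata 𝒜₁,…,𝒜ₙ with disjoint state sets, use the states as entities. Each state Q pushes its d-successor through port d. Each final state of 𝒜ᵢ is-a Accᵢ. The database puts one constant in all the initial states, and the query is ∃x (Acc₁(x) ∧ … ∧ Accₙ(x)).

Consider the tree {0,1}\*, in which w has ports w0 and w1 and is labelled according to the states reached on input w. It is a model, and by the keys it maps into every model. So the query is certain exactly when the automata accept a common word. ∎

Artale et al. (2009) observed that keys and is-a can simulate conjunction. To prove EXPTIME-hardness with a fixed number of keys, we must make all conjunctions share the same keys. We do so by giving each conjunction its own place in a tree.

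A *gated program* derives symbols at the nodes of {0,1}\*, beginning with Start at the root ε. Initially all edges are closed. Its rules have four forms, where d ∈ {0,1}.

- *Stay:* A at w gives B at w.
- *Down:* A at w gives B at wd.
- *Open:* A at w opens the edge from w to wd.
- *Up:* A at a node gives B at its parent, if the edge between them is open.

**Lemma 7.** *Deciding whether a gated program derives a given symbol at ε is EXPTIME-hard.*

*Proof.* First consider programs without gates, in which up rules always apply and *conjunction rules* "A and B at w give C at w" are allowed. They can simulate an alternating machine with a polynomial space bound, as follows.

Assume that each configuration has successors numbered 0 and 1, a halting configuration being its own successor. Use a symbol for each pair of a cell and its content, including the state at the scanned cell. Start gives the initial configuration. Conjunction and down rules compute each cell at wd from three adjacent cells at w, and mark wd with Dir_d.

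An accepting state gives Acc. The symbols Acc and Dir_d together give a symbol that moves up to become Acc_d. An existential state with one of Acc₀ and Acc₁ gives Acc, and so does a universal state with both. Then Acc is derived at ε exactly when the machine accepts.

Now let such a program have conjunction rules γ₁,…,γ_N. Encode the node w = d₁…d_ℓ as

w̄ = 0ᴺd₁ … 0ᴺd_ℓ.

A fixed sequence of moves can be carried out by a chain of new symbols. To *descend* is to move down while opening the edge traversed. We translate the rules as follows.

- A down rule in direction d descends along 0ᴺd.
- An up rule moves up N+1 times.
- A conjunction rule γⱼ, with premises A and B and conclusion C, becomes two chains. The chain from A descends along 0ʲ⁻¹ and opens the edge to child 1. The chain from B descends along 0ʲ⁻¹, moves down to child 1 without opening the edge, moves up j times, and gives C.

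The original symbols appear only at nodes w̄. Such a node, other than ε, is first reached by a descent from the code of its parent, so the edges needed by the translated up rules are open.

The node w̄0ʲ⁻¹1 is not a prefix of any code, because j ≤ N. The edge into it is opened only by the first chain of γⱼ started at w̄. The second chain therefore returns exactly when both A and B hold at w̄. By induction on derivations, a symbol is derived at w̄ if and only if the original program derives it at w. ∎

**Theorem 8.** *Query answering is EXPTIME-hard for binary permutation-free schemata with three keys, and for ternary schemata with two keys. This holds even if D and q each consist of one fact.*

*Proof.* We translate a gated program. Symbols become entities, and stay rules become is-a. In the binary case the keys are key(f₀) = key(f₁) = {1} and key(b) = {2}. In the ternary case they are key(s) = key(b) = {1}. The other rules become the following commands.

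| Rule | Binary | Ternary |
|---|---|---|
| Down | A(x) → f_d(x,y) ∧ B(y) | A(x) → s(x,y₀,y₁) ∧ B(y_d) |
| Open | A(x) → f_d(x,y) ∧ b(x,y) | A(x) → s(x,y₀,y₁) ∧ b(y_d,x,y_{1−d}) |
| Up | A(x) → b(y,x) ∧ B(y) | A(x) → b(x,y,y′) ∧ B(y) |

Let D = {Start(c)}, and let q assert the given symbol at c.

In any model, the keyed relationships f₀ and f₁, or s, define a partial map h on {0,1}\* with h(ε) = c. By induction, a symbol derived at w holds at h(w), and every opened edge yields the corresponding b-fact. For up rules this uses the key on b. So q is certain if the symbol is derived at ε.

Conversely, take the full tree with root c, with its derived symbols and the b-facts of its opened edges. Add a sink z. For each node w that is not below an open edge from its parent, add b(z,w) in the binary case, or b(w,z,z) in the ternary case. This satisfies all keys and commands, and c has only the derived symbols. ∎

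### 6.2 The classification

**Theorem 9.** *For attribute-free CDs, the complexity of deciding certain answers to conjunctive queries is as shown in Table 1. The lower bounds in the first column hold without permutations, and the others hold for arity at most three.*

*Proof.* The upper bounds follow from Lemma 1 and Theorems 2–5. NP-hardness holds already for evaluating conjunctive queries on graphs. The other lower bounds are Theorems 6–8, together with the inclusions between the classes of schemata. ∎

### 6.3 Extensions of results

When D has a model, applying Lemma 1 to U gives a model U′ of the whole schema that maps into all its models. We use it to show that two further constructs leave Table 1 unchanged.

**Adding attributes.** An attribute a of an entity or relationship r of arity n has arity n+1 and satisfies a[1,…,n] ⊆ r[1,…,n]. It may be mandatory, and it may have the key {1,…,n}. Attributes count towards neither κ nor W.

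Check their keys on D. Replace each fact a(t,d) of D by r(t), and form U′ for the attribute-free part. Then restore the attribute facts of D, and supply a fresh value for every missing mandatory attribute. The result is again a model that maps into all models.

In a match of q, each attribute atom uses either a fact of D or a fresh value. Guess which. An atom of the first kind is unified with its fact and deleted.

An atom of the second kind must concern a mandatory attribute. Its last argument must be a variable that occurs only in that place of such atoms, all for the same attribute. Unify the atoms that share this variable, and replace them by the corresponding r-atom.

Each resulting attribute-free query implies q in all models of D, and if q is certain then so is one of them. The guess takes polynomial time, and is first-order for fixed q.

**Adding disjointness.** Suppose that entities e and e′ are declared disjoint. If some query ∃x (e(x) ∧ e′(x)) of this kind holds in U′, there is no model. Otherwise U′ is still a model. So it suffices to test q and these queries under the CDs alone.

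## 7 Discussion

**Summary of results.** We have classified conjunctive query answering over EER schemata by the number of keys that interact with is-a. The thresholds have a common cause. An element can carry information into a block only by owning it, and each ownership uses up one of its keys. As long as the dependencies between owners form paths, polynomial space suffices. A third key lets them branch, and so does a permutation that gives a block three owners.

**Related work.** Calì and Martinenghi (2010) gave a Datalog rewriting that depends on a bound on the connected components of the data, and listed lower bounds as future work. Martinenghi (2013) showed that the chase depth needed cannot be bounded independently of the data. Our proofs use no bound on chase levels.

Calì et al. (2012) characterize and analyse the *separable* schemata, in which keys have no effect on the answers over consistent data. Our classes with κ ≥ 1 contain non-separable schemata, as Theorem 6 shows. We recall that their analysis reports PSPACE-completeness for unbounded arity, but we could not consult the proof. By Theorem 3, permutations alone cannot cause such a bound unless NP = PSPACE. General inclusion dependencies, which may also discard components, do have a PSPACE-complete implication problem (Casanova et al. 1984).

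Binary CDs with disjointness correspond to the description logic DL-Lite_core with role inclusions and functionality, under unique names. In one direction they are axioms of that logic. In the other, one types each position by a new entity and makes the position mandatory. The first column of Table 1 thus applies to this logic too. It refines the gap between the restricted logic of Poggi et al. (2008) and the hardness results of Artale et al. (2009). The EXPTIME and P upper bounds for binary schemata also follow from results on Horn-SHIQ (Eiter et al. 2008).

Arpasi et al. (2026) obtain NL data complexity for a different extension of DL-Lite, by stratifying conjunctions. The deletion procedure in Lemma 5 is a form of type elimination (Pratt 1979). Automata intersection, used in Theorem 7, is a familiar source of hardness for queries over functional features; see Toman and Weddell (2013).

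**Future work.** Theorem 7 uses queries with many atoms, and the corresponding table for the combined complexity of consistency remains to be determined. We have also left open how the thresholds change when only finite models are admitted, or when maximum cardinalities larger than one are allowed.
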